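# Channel interconversion above capacity, up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oufkir, Yao and Berta found the strong converse exponent for converting one classical or classical-quantum channel into another. We determine the success probability itself up to a polynomial factor. For entanglement-assisted conversion of $n$ uses of any finite-dimensional quantum channel into $m$ uses of any other, in purified distance, the negative logarithm of the success probability equals a single-letter Rényi expression up to $\kappa\log(n+m)+O(1)$. Here $\kappa$ is an absolute constant, and the logarithmic order cannot be improved. For classical-quantum targets we obtain the same precision in trace distance, with a formula in $\alpha$-$z$ Rényi divergences. Both results persist under non-signaling assistance and feedback. For classical channels with strictly positive transition probabilities and nonzero capacities, we find the exact order $n^{-1/2}e^{-nE}$ in total variation distance, at all but finitely many rates above the capacity ratio.

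## 1 Overview

**Introduction.** Two parties hold $n$ uses of a channel $W$ and wish to imitate $m$ uses of a channel $T$. With shared entanglement, or shared randomness for classical channels, the threshold for $m/n$ is the ratio of the assisted capacities [2, 3]. Above it, the success probability, meaning one minus the optimal error, decays exponentially.

Oufkir, Yao and Berta [1] found the rate of decay for classical channels in total variation, purified and Rényi distance, and for classical-quantum (CQ) channels in purified distance. Their upper and lower bounds differ by a factor $\exp(O(n^{3/4}\sqrt{\log n}))$ for classical channels and $\exp(o(n))$ for CQ channels. We reduce this gap to a polynomial, for a larger class of channels and protocols.

**Overview of results.** Define

$$E_{\rm Pur}=\sup_{1<p<2}\frac{2-p}{p}\Big(m\widetilde I_{\frac p2}(T)-n\widetilde I_{\frac{p}{2(p-1)}}(W)\Big).\tag{1}$$

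For all finite-dimensional quantum channels and all $n,m\ge1$, Theorem 4 states that

$$E_{\rm Pur}\le-\log{\rm Succ}_{\rm Pur}\le E_{\rm Pur}+\kappa\log(n+m)+C(W,T).$$

The constant $\kappa$ is large and we do not optimize it, but it depends neither on the channels nor on their dimensions. Proposition 6 shows that a logarithmic term is needed.

If $T$ is CQ, Theorem 5 gives the same precision for the Petz overlap of order $\alpha\in(0,1)$ and for the trace distance. The respective exponents are

$$E_\alpha=\sup_{1<p<\frac1{1-\alpha}}\frac{1-p+\alpha p}{p}\Big(mI_{(1-\alpha)p,\,p}(T)-n\widetilde I_{\frac{\alpha p}{p-1}}(W)\Big),\qquad E_{\rm TV}=\sup_{0<\alpha<1}E_\alpha,\tag{2}$$

where $I_{\gamma,z}$ is the $\alpha$-$z$ Rényi radius. Theorems 4 and 5 contain all exponent formulas of [1]. Theorem 3 closes the gap to a constant factor for a class of classical channels.

| Channels and distance | Remainder in $-\log{\rm Succ}$ in [1] | Remainder here |
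|---|---|---|
| Quantum, purified | not treated | $O(\log n)$ |
| CQ, purified | $o(n)$ | $O(\log n)$ |
| Quantum $W$ and CQ $T$, trace or Petz | not treated | $O(\log n)$ |
| Classical, total variation or purified | $O(n^{3/4}\sqrt{\log n})$ | $O(\log n)$ |
| Classical, total variation, under the hypotheses of Theorem 3 | $O(n^{3/4}\sqrt{\log n})$ | $\frac12\log n+O(1)$ |

**Technical challenges.** A quantum target must be simulated on inputs that are entangled across all uses, so the reduction to input types in [1] is unavailable. Arguments that split the uses into blocks pay a polynomial factor per block, which is too much here. Moreover, joining optimal coding and simulation protocols at one intermediate rate yields (1) only with $\delta\mapsto\delta\widetilde I_{1/(1+\delta)}(T)$ replaced by its concave envelope.

**Technical contributions.** Our main tool is Lemma 7. It writes the identity operator on the target's input as a sum of polynomially many terms, each of which can be implemented cheaply at one communication rate. To prove it, we let the Rényi parameter change one channel use at a time and apply Sperner's lemma with operator-valued weights. Since the outcome is an operator identity, the resulting protocol works for all inputs at once.

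**Related results.** For quantum channels, the exponent for noiseless $T$ is due to Li and Yao [4]. The exponent for noiseless $W$ is due to Lin, Li and Li [5], whose finite-blocklength bound has remainder $n^{2/3}$ up to logarithms. Oufkir and Berta [6] study classical non-signaling interconversion at fixed error.

Several of our ingredients come from earlier work. The converses in Section 5 follow the Hölder argument of [1]. The one-shot protocol adapts position-based coding [9] and the port constructions of [5, 7, 8]. In particular, Berta and Cheng [7] use a resolvent normalization and an overlap proportional to the identity. The families in Appendix C are of the kind used in complex interpolation of Schatten norms [12]. Section 4 uses tilting and Berry–Esseen estimates, as in work on refined coding bounds [10, 11].

**Outline.** Sections 2 and 3 fix notation and the task. Section 4 treats classical channels and Section 5 quantum channels. The appendices contain the technical proofs.

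## 2 Preliminaries

Alphabets and dimensions are finite, and logarithms are natural.

**Classical setting.** Sibson's information is

$$I_t(P,T)=\frac{t}{t-1}\log\sum_z\Big(\sum_sP(s)T(z|s)^t\Big)^{1/t}.$$

We use the following facts [14]. One has $I_t(T):=\max_PI_t(P,T)=\min_Q\max_sD_t(T_s\|Q)$, where $D_t$ is the Rényi divergence. The minimizer $Q_t$, called the center, is unique. Both $I_t$ and $Q_t$ are continuous in $t$, and $I_1$ is the capacity. The optimal $P$ form a convex set, and for a channel with positive entries each of them satisfies

$$\sum_sP(s)\big(T(z|s)/Q_t(z)\big)^t=e^{(t-1)I_t(T)}\quad\text{for all }z.\tag{3}$$

Let $U$ be a sum of $O(n)$ independent, uniformly bounded variables, with variance $\Omega(n)$. By the Berry–Esseen theorem, every unit interval has probability $O(n^{-1/2})$. Every interval of large enough constant length within $O(\sqrt n)$ of the mean has probability $\Omega(n^{-1/2})$. Hence, for $\lambda$ in a compact subset of $(0,\infty)$,

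$$\mathbb E\,e^{-\lambda|U-u|}=O(n^{-1/2}),\qquad \mathbb E\big[e^{-\lambda(U-u)};U>u\big]=\Omega(n^{-1/2}).\tag{4}$$

The first bound is uniform in $u$. The second requires $|u-\mathbb EU|=O(\sqrt n)$.

**Quantum setting.** We write $\|\cdot\|_p$ for Schatten norms. Powers of positive operators are taken on their supports. A channel $W$ has unnormalized Choi operator $J_W$. Its output on a pure input with reference marginal $\rho$ is $W[\rho]=\rho^{1/2}J_W\rho^{1/2}$. For $A,B\ge0$, put

$$F(A,B)=\|\sqrt A\sqrt B\|_1^2,\qquad {\rm Tr}[A\wedge B]=\min_{0\le\Pi\le1}\big({\rm Tr}\,\Pi A+{\rm Tr}(1-\Pi)B\big).$$

Both are monotone in each argument. The $\alpha$-$z$ divergence [13] is

$$D_{\gamma,z}(\rho\|\sigma)=\frac1{\gamma-1}\log{\rm Tr}\big(\rho^{\frac\gamma{2z}}\sigma^{\frac{1-\gamma}z}\rho^{\frac\gamma{2z}}\big)^z,$$

and $\widetilde D_\gamma=D_{\gamma,\gamma}$ is the sandwiched divergence. For a quantum channel $W$ and a CQ channel $T$, optimizing over states, let

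$$\widetilde I_\gamma(W)=\max_\rho\inf_{\sigma>0}\widetilde D_\gamma(W[\rho]\|\rho\otimes\sigma),\qquad I_{\gamma,z}(T)=\inf_{\sigma>0}\max_sD_{\gamma,z}(T_s\|\sigma).$$

**Proposition 1** (known results).

1. The map $A\mapsto{\rm Tr}(B^*A^aB)^{q/a}$ on $A\ge0$ is convex for $1\le a\le2$, $q\ge1$, and concave for $0<a\le q\le1$ [15]. With Sion's theorem, this allows the two optimizations in $\widetilde I_\gamma$ to be exchanged for $\gamma>1/2$, $\gamma\ne1$.
2. For $\gamma\ge1/2$, the quantity $\inf_\sigma\widetilde D_\gamma(\omega_{RB}\|\omega_R\otimes\sigma_B)$ is additive on tensor products. Its product with $\gamma-1$ is convex in $\gamma\ge1$ [16].
3. For $\beta>1$ and states $\omega,\omega',\sigma$ [17],
$$\widetilde D_\beta(W(\omega_{RX})\|\omega'_R\otimes\sigma)\le\widetilde D_\beta(\omega_R\|\omega'_R)+\max_\rho\widetilde D_\beta(W[\rho]\|\rho\otimes\sigma).$$
4. ${\rm Tr}[A\wedge B]\le{\rm Tr}A^{1-\alpha}B^\alpha$ for $A,B\ge0$ and $0<\alpha<1$ [18].
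5. For $q\ge p\ge1$, the $q\to p$ norm of completely positive maps is attained on positive inputs and is multiplicative under tensor products [19, Theorem 13].

## 3 Problem formulation

Let $W:X\to Y$ and $T:S\to Z$. A protocol turns $n$ uses of $W$ into a channel $T':S^m\to Z^m$. As in [1], the classes SR, EA and NS consist of protocols assisted by shared randomness, entanglement and non-signaling correlations.

We also consider an adaptive class AD. It uses the copies of $W$ one after another, with arbitrary channels and memory in between. The only requirement is that inserting a constant channel in all slots produces a constant channel. This class contains NS, as well as EA with unlimited quantum feedback.

For a class $\mathcal A$, let

$${\rm Succ}^{\mathcal A}_{\rm Pur}=\sup_{T'}\min_\rho\Big(1-\sqrt{1-F(T^{\otimes m}[\rho],T'[\rho])}\Big).$$

Note that $F/2\le1-\sqrt{1-F}\le F$. If $T$ is CQ, write $T_{\mathbf s}=T_{s_1}\otimes\dots\otimes T_{s_m}$ and let

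$${\rm Succ}^{\mathcal A}_{\rm TV}=\sup_{T'}\min_{\mathbf s}{\rm Tr}[T_{\mathbf s}\wedge T'_{\mathbf s}],\qquad{\rm Succ}^{\mathcal A}_\alpha=\sup_{T'}\min_{\mathbf s}{\rm Tr}\,T_{\mathbf s}^{1-\alpha}(T'_{\mathbf s})^\alpha.$$

The first is one minus the optimal trace distance. For classical channels, $({\rm Succ}_\alpha)^{1/\alpha}$ is the Rényi criterion of order $1-\alpha$ in [1].

All our protocols are built from one statement, proved in Appendix A. For real $M\ge1$, consider the meta-converse for coding [20],

$$\mathsf p_n(M)=\max\{{\rm Tr}\,\Lambda J_W^{\otimes n}:\ 0\le\Lambda\le\rho\otimes1,\ {\rm Tr}_{X^n}\Lambda\le1/M,\ \rho\text{ a state}\}.$$

**Proposition 2.** Let $G\ge0$ on $S^mZ^m$ satisfy ${\rm Tr}_{Z^m}G\le1$ and $G\le M\,1\otimes\sigma$ for a state $\sigma$. Then some EA protocol has $J_{T'}\ge\mathsf p_n(M)G/16$. If $W$ is CQ and $G$ is diagonal, SR suffices.

## 4 Classical channels

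Let $m=\lceil rn\rceil$. With $\gamma=(1-\alpha)p$ and $\beta=\alpha p/(p-1)$, the total variation exponent of [1] reads

$$E(r)=\sup_{0<\gamma<1<\beta}\frac{rI_\gamma(T)-I_\beta(W)}{(\beta-1)^{-1}+(1-\gamma)^{-1}}.$$

**Theorem 3.** Let $W,T$ be classical channels with strictly positive entries and nonzero capacities. For all but finitely many $r>I_1(W)/I_1(T)$, and for $\mathcal A\in\{{\rm SR,EA,NS}\}$,

$${\rm Succ}^{\mathcal A}_{\rm TV}=\Theta\big(n^{-1/2}e^{-nE(r)}\big).$$

We begin with two preparations common to both bounds. Fix $r$ above the capacity ratio, so that $E=E(r)>0$. The denominator above stays bounded along a maximizing sequence. Therefore

$$b:=\inf_{\beta>1}\Big(I_\beta(W)+\frac E{\beta-1}\Big)=\sup_{0<\gamma<1}\Big(rI_\gamma(T)-\frac E{1-\gamma}\Big).$$

The supremum is attained, because $b>0$ and $I_\gamma(T)\to0$ as $\gamma\to0$. Thus

$$\max_{0<\gamma<1}(1-\gamma)(rI_\gamma(T)-b)=E.\tag{5}$$

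For the infimum there are two cases.

**Case 1.** It is attained. Then $\max_{\beta>1}(\beta-1)(b-I_\beta(W))=E$, and we fix a maximizer $\beta$.

**Case 2.** It is not attained. Then $b=I_\infty(W)$ and $E\ge a_\infty:=\sup_{\beta>1}(\beta-1)(I_\infty(W)-I_\beta(W))$.

Next, let $V$ be either channel, used $d$ times. Let $P$ be optimal at an order $t\ne1$, with center $Q$. Put

$$\iota=\sum_{i\le d}\log\frac{V(y_i|x_i)}{Q(y_i)},\qquad\mu(x,y)=P(x)V(y|x)^tQ(y)^{1-t}e^{(1-t)I_t(V)}.$$

By (3), $\mu$ is a distribution with output marginal $Q$. Since $I_t(V)>0$, some letter $y_0$ has $V(y_0|\cdot)$ nonconstant on the support of $P$. Call an output word *good* if it contains $y_0$ at least $dQ(y_0)/2$ times, and *bad* otherwise. Under $\mu^d$, bad words have probability $e^{-\Omega(d)}$, and $\iota$ has variance $\Omega(d)$ given any good word. For a fixed output word, a change of measure and (4) give

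$$P^d(\iota>u)\le e^{d(t-1)I_t(V)-tu}\times\begin{cases}O(d^{-1/2})&\text{if the word is good,}\\1&\text{otherwise.}\end{cases}\tag{6}$$

### 4.1 Converse

In Case 1, let $Q$ be the center of $W$ of order $\beta$. In Case 2, let $Q(y)=e^{-b}\max_xW(y|x)$. Put $\varepsilon=\max_{\mathbf x}W_{\mathbf x}(\iota>nb)$, which vanishes in Case 2. In Case 1, tilting each $W_{x_i}$ to the law proportional to $W_{x_i}^\beta Q^{1-\beta}$ gives

$$W_{\mathbf x}(\iota>nb)=e^{(\beta-1)(\sum_iD_\beta(W_{x_i}\|Q)-nb)}\,\mathbb E\big[e^{-(\beta-1)(\iota-nb)};\iota>nb\big].$$

The first factor is at most $e^{-nE}$. If at least half the rows $W_{x_i}$ equal $Q$, it is exponentially smaller. Otherwise (4) applies. Hence $\varepsilon=O(n^{-1/2}e^{-nE})$.

We have $W_{\mathbf x}\le e^{nb}Q^n$ up to a remainder of mass at most $\varepsilon$. An NS box maps $Q^n$ to an input-independent distribution $Q'$ and preserves the bound on the remainder. So

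$${\rm Tr}[T_{\mathbf s}\wedge T'_{\mathbf s}]\le\varepsilon+{\rm Tr}[T_{\mathbf s}\wedge e^{nb}Q'].$$

Now apply the change of measure to $T$, at a maximizer $\gamma$ of (5). For small $\zeta>0$, let $A$ be the event that $\iota>nb$ with $\mathbf z$ good, or $\iota>n(b+\zeta)$ with $\mathbf z$ bad. Averaged over $\mathbf s\sim P^m$, the last term is at most

$$(PT)^m(A^c)+e^{nb}(P^m\times Q')(A).$$

The second summand is $O(n^{-1/2}e^{-nE})$ by (5) and (6). The first is

$$O(e^{-nE})\,\mathbb E_{\mu^m}\big[e^{(1-\gamma)(\iota-nb)};A^c\big]\le O(e^{-nE})\big(n^{-1/2}+e^{\zeta n-\Omega(n)}\big).$$

Taking $\zeta$ small proves the upper bound in Theorem 3, with no exceptional rates.

### 4.2 Achievability

**Exceptional rates.** The function $E$ is convex with $E(0)=0$, so at most one rate has $E(r)=a_\infty>0$. We exclude it.

Put $R=b/r$ and $\chi(t)=(1-t)(I_t(T)-R)$. By (5), $\chi^*:=\max\chi=E/r$. The maps $t\mapsto I_t(T)$ and $t\mapsto Q_t$ are definable in the real exponential field, which is o-minimal. Hence finitely many points cut $(0,1)$ into intervals on which both maps are $C^2$ and $\chi''$ is identically zero or nowhere zero [21]. This partition does not depend on $R$.

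A given point $\gamma$ maximizes $\chi$ for at most one $R$. Indeed, if $P$ is optimal at $\gamma$, the smooth minorant $(1-t)(I_t(P,T)-R)$ must be stationary there. Likewise, an interval with $\chi''=0$ contains a maximizer for at most one $R$. We exclude these finitely many values of $R$.

Each value of $R$ comes from at most two rates. To see this, note that $R$ determines $E/b=\chi^*/R$. In Case 1, $E/b=\max_\beta(\beta-1)(1-I_\beta(W)/b)$ is strictly increasing in $b$. In Case 2, $b$ is fixed. In each case, therefore, $R$ determines $r=b/R$.

At all remaining rates, $\chi$ has finitely many maximizers. Near each maximizer $\gamma$, the center $Q_t$ is Lipschitz and

$$\chi(t)\le\chi^*-c(t-\gamma)^2\quad\text{for some }c>0.\tag{7}$$

**Channel coding.** We find $M$ such that

$$\mathsf p_n(M)=\Omega(n^{-1/2}e^{-nE}),\qquad M\mathsf p_n(M)=\Omega(e^{nb}).\tag{8}$$

In Case 1, $\beta$ minimizes $\max_P(t-1)(I_t(P,W)-b)$ over $t>1$. By Danskin's theorem and convexity of the set of optimal $P$, the derivative in $t$ at $\beta$ vanishes for some optimal $P$. For this $P$ we get $\mathbb E_{\mu^n}\iota=nb$. Take

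$$\Lambda(\mathbf x,\mathbf y)=P^n(\mathbf x)\,\mathbf 1\{\iota>nb,\ \mathbf y\text{ good}\}.$$

By (6), it is feasible for some $M=\Theta(\sqrt n\,e^{n(b+E)})$. By (4), its value is at least $e^{-nE}(\Omega(n^{-1/2})-e^{-\Omega(n)})$.

In Case 2, let $Q$ be as in Section 4.1 and $A_y=\arg\max_xW(y|x)$. Let $P$ be a limit point of optimal inputs $P_\beta$ as $\beta\to\infty$. Along the subsequence,

$$c_\beta(y):=\sum_xP_\beta(x)\Big(\frac{W(y|x)}{e^bQ(y)}\Big)^\beta\longrightarrow P(A_y).$$

Sibson's formula gives $\beta\log\mathbb E_Qc_\beta^{1/\beta}\ge-b-a_\infty$. In the limit, $\mathbb E_Q\log P(A_y)\ge-b-a_\infty>-b-E$.

Take $M=e^{n(b+E)}$ and $A_{\mathbf y}=\prod_iA_{y_i}$. Set $\Lambda=P^n(\mathbf x)/(MP^n(A_{\mathbf y}))$ if $\mathbf x\in A_{\mathbf y}$ and $P^n(A_{\mathbf y})\ge1/M$, and $\Lambda=0$ otherwise. This is feasible. By the law of large numbers under $Q^n$, its value is $(1-o(1))e^{-nE}$. This proves (8).

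**Channel simulation.** Let $\bar Q$ be the mixture of the product distributions $Q_{\gamma+j/\sqrt m}^m$ with weights proportional to $(1+j^2)^{-1}$. Here $\gamma$ runs over the maximizers of $\chi$, and $j$ over the integers for which the order lies in $(0,1)$. We claim that

$$\min_{\mathbf s}{\rm Tr}[T_{\mathbf s}\wedge e^{mR}\bar Q]=\Omega(m^{-1/2}e^{-m\chi^*}).\tag{9}$$

Let $\mathbf s$ have type $P$, and define

$$\chi_{P,Q}(t)=-\sum_sP(s)\log\sum_zT(z|s)^tQ(z)^{1-t}-(1-t)R.$$

This function is concave on $[0,1]$ and nonpositive at both ends, and $\chi_{P,Q_t}(t)\le\chi(t)$. By (3), all centers of orders in $(0,1)$ lie in one compact set of positive distributions, to which we restrict $Q$. Choose $t_0>0$ so that $\chi_{P,Q}\le\chi^*/2$ outside $(t_0,1-t_0)$ for all $P$ and $Q$.

The function $g(t)=\chi'_{P,Q}(t)|_{Q=Q_t}$ is continuous. So there is $t_P\in[t_0,1-t_0]$ such that $g(t_P)=0$, or $t_P=t_0$ with $g(t_P)<0$, or $t_P=1-t_0$ with $g(t_P)>0$. Put $v=\max_t\chi_{P,Q_{t_P}}(t)$ and fix a small $\zeta>0$.

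Suppose first that $v\le\chi^*-\zeta$. The method of types gives the Chernoff lower bound

$${\rm Tr}[T_{\mathbf s}\wedge e^{mR}Q^m]\ge\exp\big(-m\max_t\chi_{P,Q}(t)-o(m)\big),$$

uniformly in $P$ and $Q$. Applied to the center at a grid point nearest to $t_P$, it gives more than (9).

Suppose instead that $v>\chi^*-\zeta$. Then concavity forces $g(t_P)=0$ and $\chi(t_P)\ge v$, so $t_P$ is close to a maximizer $\gamma$. At the nearest grid point $t=\gamma+j/\sqrt m$, Lipschitz continuity gives $g(t)=O(m^{-1/2})$. Tilting each $T_{s_i}$ to the law proportional to $T_{s_i}^tQ_t^{1-t}$ yields

$${\rm Tr}[T_{\mathbf s}\wedge e^{mR}Q_t^m]\ge e^{-m\chi(t)}\,\mathbb E\big[e^{-t(\iota-mR)};\iota>mR\big],$$

where $\mathbb E\iota-mR=-mg(t)=O(\sqrt m)$. The variance of $\iota$ is $\Omega(m)$ by compactness: it vanishes only if $T_s=Q_t$ on the support of $P$, and then $\chi_{P,Q_t}\le0$. By (4) and (7), the right side is $\Omega(m^{-1/2}e^{-m\chi^*+cj^2})$. The factor $e^{cj^2}$ compensates for the mixture weight, which proves (9).

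**Concatenation.** Write $\mathsf p=\mathsf p_n(M)$. Let $G_{\mathbf s}=\min(T_{\mathbf s}/\mathsf p,M\bar Q)$, scaled down to mass one if its mass is larger. Proposition 2 gives an SR protocol with

$${\rm Tr}[T_{\mathbf s}\wedge T'_{\mathbf s}]\ge\tfrac1{16}\min\{\mathsf p,\ {\rm Tr}[T_{\mathbf s}\wedge M\mathsf p\bar Q]\}.$$

Since $mR=nb+O(1)$ and $m\chi^*=nE+O(1)$, the bounds (8) and (9) complete the proof of Theorem 3. ∎

## 5 Quantum channels

There is an absolute constant $\kappa$ for which the next two theorems hold.

**Theorem 4.** For finite-dimensional quantum channels $W,T$ there is a constant $C$ such that, for all $n,m\ge1$ and $\mathcal A\in\{{\rm EA,NS,AD}\}$,

$$E_{\rm Pur}\le-\log{\rm Succ}^{\mathcal A}_{\rm Pur}\le E_{\rm Pur}+\kappa\log(n+m)+C.$$

**Theorem 5.** If in addition $T$ is CQ, the same two inequalities hold for ${\rm Succ}^{\mathcal A}_{\rm TV}$ with $E_{\rm TV}$, and for ${\rm Succ}^{\mathcal A}_\alpha$ with $E_\alpha$, for every $\alpha\in(0,1)$.

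If $W$ is CQ and $T$ is classical, both theorems also hold for SR. The next result, proved in Appendix D, shows that the order of the remainder in Theorem 4 is optimal. Theorem 3 does the same for the trace distance.

**Proposition 6.** Let $W$ be a noiseless classical bit, $T$ the binary symmetric channel with crossover probability $1/20$, and $m=2n$. Then $-\log{\rm Succ}^{\rm AD}_{\rm Pur}\ge E_{\rm Pur}+\frac12\log n-O(1)$.

We first rewrite the exponents. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with vertices $e_j$. Put $w(\eta)=\eta\widetilde I_{1/(1-\eta)}(W)$, which is convex by Proposition 1(2). Then

$$E_{\rm Pur}=\sup_{0<\delta<1}\big(m\delta\widetilde I_{1/(1+\delta)}(T)-nw(\delta)\big).$$

For $\theta=(1-\alpha,\alpha-\delta,\delta)$ in the interior of $\Delta_3$ and $p=1/(1-\alpha+\delta)$, put

$$\bar w(\theta)=\alpha w(\delta/\alpha),\qquad\Psi(\theta)=\delta I_{(1-\alpha)p,p}(T)=-\log\max_\sigma\min_s\big\|T_s^{\frac{1-\alpha}2}\sigma^\delta T_s^{\frac{1-\alpha}2}\big\|_p.$$

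Then $E_\alpha=\sup_{0<\delta<\alpha}(m\Psi(\theta)-n\bar w(\theta))$.

The functions $w$ and $\Psi$ are Lipschitz. To see this, write each power $\sigma^t$ of an optimized state as $B/\|B\|_{1/t}$ with $B\ge0$, and use that $\log\|B\|_{1/t}$ is Lipschitz in $t\in[0,1]$, uniformly in $B\neq0$. The powers of the fixed states $T_s$ only add a constant depending on their smallest nonzero eigenvalue. We extend $w$, $\bar w$ and $\Psi$ to the boundary by continuity. The perspective $\bar w$ is again convex and Lipschitz. All exponents lie between $0$ and $O(n+m)$.

### 5.1 Converse

Fix an AD protocol, $\beta>1$ and $\varepsilon>0$. By Proposition 1(1), some $\sigma$ satisfies $\max_\rho\widetilde D_\beta(W[\rho]\|\rho\otimes\sigma)\le\widetilde I_\beta(W)+\varepsilon$. If $W$ is replaced by the constant channel with output $\sigma$, the protocol has a constant output $\sigma'$. Comparing the two runs slot by slot, with Proposition 1(3) and data processing, gives

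$$\widetilde D_\beta(T'[\rho]\|\rho\otimes\sigma')\le n(\widetilde I_\beta(W)+\varepsilon)\quad\text{for all }\rho.\tag{10}$$

**Purified distance.** If ${\rm supp}\,B\subseteq{\rm supp}\,\tau$, Hölder's inequality for the product $A^{1/2}\tau^{\delta/2}\cdot\tau^{-\delta/2}B^{1/2}$ gives

$$\log F(A,B)\le\delta\widetilde D_{\frac1{1-\delta}}(B\|\tau)-\delta\widetilde D_{\frac1{1+\delta}}(A\|\tau).$$

Take $\rho$ optimal for $\widetilde I_{1/(1+\delta)}(T)$, and put $A=T[\rho]^{\otimes m}$, $B=T'[\rho^{\otimes m}]$ and $\tau=\rho^{\otimes m}\otimes\sigma'$. Use (10) and Proposition 1(2), let $\varepsilon\to0$, and optimize over $\delta$. The worst-case fidelity is at most $e^{-E_{\rm Pur}}$.

**Trace distance and Petz overlap.** Let $\beta=\alpha/(\alpha-\delta)$. Hölder's inequality and then the Araki–Lieb–Thirring inequality give

$$\begin{aligned}{\rm Tr}\,T_{\mathbf s}^{1-\alpha}(T'_{\mathbf s})^\alpha&\le\big\|T_{\mathbf s}^{\frac{1-\alpha}2}\sigma'^{\frac\delta2}\big\|_{2p}^2\,\big\|\sigma'^{-\frac\delta2}(T'_{\mathbf s})^{\frac\alpha2}\big\|_{2\beta/\alpha}^2\\&\le\big\|T_{\mathbf s}^{\frac{1-\alpha}2}\sigma'^{\delta}T_{\mathbf s}^{\frac{1-\alpha}2}\big\|_p\;e^{\delta\widetilde D_\beta(T'_{\mathbf s}\|\sigma')}.\end{aligned}$$

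By (10), the last factor is at most $e^{n\bar w(\theta)+n\varepsilon}$. For a distribution $P$, consider the completely positive map

$$\Phi_P(B)=\bigoplus_sP(s)^{1/p}\,T_s^{\frac{1-\alpha}2}BT_s^{\frac{1-\alpha}2}.$$

The function $\|\Phi_P(\sigma^\delta)\|_p^p$ is linear in $P$. It is concave in $\sigma$ by Proposition 1(1), because $1\le p\le1/\delta$. By the minimax theorem, some $P$ has $\|\Phi_P\|_{1/\delta\to p}=e^{-\Psi(\theta)}$.

Proposition 1(5) now gives $\|\Phi_P^{\otimes m}(\sigma'^\delta)\|_p\le e^{-m\Psi(\theta)}$. So the first factor above is at most $e^{-m\Psi(\theta)}$ for some $\mathbf s$. This proves ${\rm Succ}_\alpha\le e^{-E_\alpha}$, and Proposition 1(4) gives ${\rm Succ}_{\rm TV}\le e^{-E_{\rm TV}}$.

### 5.2 Achievability

A *system* with $k\in\{2,3\}$ norms consists of:

- a linear map $\pi$ from a finite-dimensional complex vector space $\mathcal V$ onto a unital matrix algebra;
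- permutation-invariant norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(k)}$ on every $\mathcal V^{\otimes d}$.

We require $\|V\otimes V'\|_{(j)}\le\|V\|_{(j)}\|V'\|_{(j)}$, and $\|V\|_{(j)}\le K^d\|V\|_{(l)}$ on $\mathcal V^{\otimes d}$ for all $j,l$ and some constant $K$. We also write $\pi$ for $\pi^{\otimes d}$.

A function $\psi$ on the interior of $\Delta_k$ is *admissible* if the following holds. For every $\theta$ and every $\psi'>\psi(\theta)$, there is a finite sum $V(z)=\sum_ye^{-\langle y,z\rangle}A_y$, with $y\in\mathbb R^k$ and $A_y\in\mathcal V$, such that

$$\pi(V(\theta))=e^{-\psi'}1,\qquad\|V(z)\|_{(j)}\le1\ \text{ whenever }{\rm Re}\,z=e_j\text{ and }\textstyle\sum_lz_l=1.\tag{11}$$

**Lemma 7.** Let $\psi$ be admissible with $|\psi|\le K$, and let $N\ge d\geq1$. Let $H$ be convex and $KN$-Lipschitz on $\Delta_k$, with $|H|\le KN$ and $H\ge d\psi$. Then there are nonzero $V_1,\dots,V_L\in\mathcal V^{\otimes d}$, with $L\le CN^{\kappa_0}$, such that

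$$\sum_\ell\pi(V_\ell)=1,\qquad\prod_j\|V_\ell\|_{(j)}^{\theta_j}\le e^{H(\theta)}\quad\text{for all }\ell\text{ and all }\theta\in\Delta_k.$$

Here $\kappa_0$ is absolute, and $C$ depends only on the system and $K$.

The proof is in Appendix B. We apply the lemma to three systems. We describe each for one copy, and use the same formulas for the tensor-power channels. Below, $\rho,\sigma,\tau$ denote states, with $\sigma,\tau>0$.

**(a) The resource.** Here $\mathcal V$ consists of the operators on $XY$, and $\pi(V)={\rm Tr}\,V\sqrt{J_W}$. The norms are

$$\|V\|_{(1)}^2=\inf\{c:V\tau^{-1}V^*\le c\,\rho\otimes1\text{ for some }\rho,\tau\},\qquad\|V\|_{(2)}^2=\inf_\tau\|{\rm Tr}_XV\tau^{-1}V^*\|_\infty.$$

**(b) A quantum target.** Here $\mathcal V$ consists of the operators on $SZ$, and $\pi(V)={\rm Tr}_ZV\sqrt{J_T}$. The norms are

$$\|V\|_{(1)}^2=\|{\rm Tr}_ZVV^*\|_\infty,\qquad\|V\|_{(2)}^2=\min\{{\rm Tr}B:VV^*\le1\otimes B\}.$$

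**(c) A CQ target.** Here $\mathcal V$ consists of families $(V_s)$ of operators on $Z$ with ${\rm ran}\,V_s\subseteq{\rm supp}\,T_s$, and $\pi(V)={\rm diag}({\rm Tr}V_s)$. The norms are

$$\|V\|_{(1)}=\max_s\|T_s^{-1/2}V_s\|_2,\quad\|V\|_{(2)}=\max_s\|V_s\|_1,\quad\|V\|_{(3)}=\inf_\sigma\max_s\|V_s\sigma^{-1/2}\|_2.$$

The unit balls are convex by joint convexity of $(V,\tau)\mapsto V\tau^{-1}V^*$. Product choices of the auxiliary operators give submultiplicativity. On $d$ copies, each norm is within a factor $e^{O(d)}$ of the Hilbert–Schmidt norm. Each $\pi$ is onto; in (b), $\pi((a\otimes1)\sqrt{J_T})=a$. So these are systems. The next lemma is proved in Appendix C.

**Lemma 8.** The functions $-\frac12w(\theta_2)$, $\frac12\theta_2\widetilde I_{1/(1+\theta_2)}(T)$ and $\frac12\Psi(\theta)$ are admissible for (a), (b) and (c), respectively.

From now on $N=n+m$. We write ${\rm poly}$ for a factor $CN^c$ with $c$ absolute and $C$ independent of $n$ and $m$.

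**Proposition 9.** Fix $K$. For $1\le M\le e^{KN}$,

$$\mathsf p_n(M)\ge q/{\rm poly},\qquad q:=\min_{0\le\eta\le1}e^{nw(\eta)}M^{-\eta}.$$

*Proof.* Apply Lemma 7 to (a), with $d=n$ and $H(\theta)=-\frac12\log q-\frac12\theta_2\log M$. Some piece $V$ has $|\pi(V)|\ge1/L$, $\|V\|_{(1)}^2\le1/q$ and $\|V\|_{(2)}^2\le1/(qM)$. Let $\tau$ be the average of two states that are optimal within a factor of two for the two squared norms. Then $\Lambda=\frac q4V\tau^{-1}V^*$ is feasible. By Cauchy–Schwarz, ${\rm Tr}\,\Lambda J_W^{\otimes n}\ge\frac q4|\pi(V)|^2$. ∎

#### 5.2.1 Purified distance

Apply Lemma 7 to (b), with $d=m$ and $H(\theta)=\frac12(E_{\rm Pur}+nw(\theta_2))$. Consider a piece $V$ with norms $a_1\le a_2$. The operator $G=VV^*/a_1^2$ satisfies the hypotheses of Proposition 2 with $M=a_2^2/a_1^2\le K^{2m}$. Proposition 9 and the norm bound of Lemma 7 give

$$\frac{a_1^2}{\mathsf p_n(M)}\le{\rm poly}\cdot\max_\eta a_1^{2(1-\eta)}a_2^{2\eta}e^{-nw(\eta)}\le{\rm poly}\cdot e^{E_{\rm Pur}}.$$

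The parties choose one of the $L$ resulting protocols uniformly, using shared randomness. Then

$$J_{T'}\ge e^{-E_{\rm Pur}}V_\ell V_\ell^*/{\rm poly}\quad\text{for every }\ell.$$

Given any input $\rho$, some $\ell$ has $|{\rm Tr}\,\rho\,\pi(V_\ell)|\ge1/L$. Since $\sqrt{F(AA^*,BB^*)}=\|A^*B\|_1$,

$$\sqrt{F\big(T^{\otimes m}[\rho],\rho^{1/2}V_\ell V_\ell^*\rho^{1/2}\big)}=\big\|\sqrt{J_T}^{\otimes m}\rho V_\ell\big\|_1\ge|{\rm Tr}\,\rho\,\pi(V_\ell)|\ge1/L.$$

Monotonicity of the fidelity completes the proof of Theorem 4. ∎

#### 5.2.2 Trace distance and Petz overlap

Apply Lemma 7 to (c), with $d=m$. For the trace distance, take $H=\frac12(E_{\rm TV}+n\bar w)$. For the Petz overlap, take

$$H(\theta)=\tfrac12(E_\alpha+n\bar w(\theta))+K'N|\theta_1-1+\alpha|.$$

Since $\Psi$ and $\bar w$ are Lipschitz, a large constant $K'$ ensures $H\ge m\Psi/2$.

Consider a piece $V$ with norms $a_1,a_2,a_3$, and put $M=a_3^2/a_2^2\in[1,K^{2m}]$. Choose positive definite states $\tau_{\mathbf s}$ and $\sigma$ with

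$${\rm Tr}V_{\mathbf s}\tau_{\mathbf s}^{-1}V_{\mathbf s}^*\le2a_2^2,\qquad{\rm Tr}V_{\mathbf s}\sigma^{-1}V_{\mathbf s}^*\le2a_3^2.$$

For the first, any $\tau_{\mathbf s}\ge|V_{\mathbf s}|/(2a_2)$ works. The operator $G_{\mathbf s}=(\tau_{\mathbf s}^{-1}+\sigma^{-1}/M)^{-1}$ lies below both $\tau_{\mathbf s}$ and $M\sigma$, so Proposition 2 applies to $G=\bigoplus_{\mathbf s}G_{\mathbf s}$. Mix the $L$ protocols uniformly. By Proposition 9, every piece satisfies

$${\rm Tr}V_{\mathbf s}(T'_{\mathbf s})^{-1}V_{\mathbf s}^*\le\frac{64La_2^2}{\mathsf p_n(M)}\le{\rm poly}\cdot\max_\eta a_2^{2(1-\eta)}a_3^{2\eta}e^{-nw(\eta)}=:h^2.$$

Fix $\mathbf s$ and a piece with $|{\rm Tr}V_{\mathbf s}|\ge1/L$. For $0\le\Pi\le1$, split ${\rm Tr}V_{\mathbf s}={\rm Tr}\,\Pi V_{\mathbf s}+{\rm Tr}\,V_{\mathbf s}(1-\Pi)$. Cauchy–Schwarz gives

$$1/L\le a_1\sqrt{{\rm Tr}\,\Pi T_{\mathbf s}}+h\sqrt{{\rm Tr}(1-\Pi)T'_{\mathbf s}}.$$

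Hence, for every $t>0$,

$${\rm Tr}[T_{\mathbf s}\wedge tT'_{\mathbf s}]\ge\frac1{L^2(a_1^2+h^2/t)}.\tag{12}$$

For the trace distance, take $t=1$. The norm bound of Lemma 7 at $e_1$ and at $(0,1-\eta,\eta)$ gives $a_1^2+h^2\le{\rm poly}\cdot e^{E_{\rm TV}}$.

For the Petz overlap, take $t=h^2/a_1^2$. By (12) and Proposition 1(4),

$${\rm Tr}\,T_{\mathbf s}^{1-\alpha}(T'_{\mathbf s})^\alpha\ge\frac1{2L^2a_1^{2(1-\alpha)}h^{2\alpha}}.$$

The norm bound at $(1-\alpha,\alpha(1-\eta),\alpha\eta)$ shows that the denominator is at most ${\rm poly}\cdot e^{E_\alpha}$. This proves Theorem 5. ∎

Finally, let $W$ be CQ and $T$ classical. Both proofs use only that $J_{T'}$ dominates the average of the operators $\mathsf p_n(M)G/16$. Dephasing every $G$ preserves the hypotheses of Proposition 2. By data processing, it does not decrease any of the overlaps on classical inputs. So SR suffices.

## 6 Conclusion

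The Hölder converse for channel interconversion is tight up to a polynomial of universal degree. This holds for all finite-dimensional quantum channels in purified distance, and for CQ targets in trace distance. For positive classical channels with nonzero capacities, the prefactor in total variation is $n^{-1/2}$ at all but finitely many rates above the capacity ratio.

We have not determined the smallest $\kappa$ or the exact prefactor in purified distance. We have also not treated the diamond distance for fully quantum targets.

## Appendix A. The one-shot protocol

We prove Proposition 2. Both stages of the protocol use the same measurement.

**A measurement on ports.** Consider a system $A$ and $\lceil M\rceil$ ports $P_i$, each in a state $\omega$ purified by a vector $\phi$. Let $K$ be a contraction from $AP$ to another space, such that $\Gamma=K^*K$ satisfies ${\rm Tr}_P[\Gamma\omega]\le1/M$. A subscript $i$ denotes action on $AP_i$. Put

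$$D=1+\sum_i\Gamma_i,\qquad D_i=D-\Gamma_i.$$

Let $B$ be the operator on $A$ obtained by averaging $D_i^{-1}$ over the states of the ports. The average of $D_i$ is at most $2$, so $B\ge1/2$ by the operator Jensen inequality. Define $\widehat K_i=\frac12K_iD_i^{-1}B^{-1}$. We have

$$K_iD_i^{-1}=(1+K_iD_i^{-1}K_i^*)K_iD^{-1},$$

and the bracket has norm at most $2$. Therefore

$$\sum_i\widehat K_i^*\widehat K_i\le B^{-1}D^{-1}(D-1)D^{-1}B^{-1}\le B^{-2}/4\le1.$$

So the $\widehat K_i$, together with a failure outcome, define a measurement. Taking the expectation of $\widehat K_i$ in $\phi$ on all ports other than $i$ leaves exactly $K_i/2$.

**Channel coding.** Let $(\rho,\Lambda)$ be optimal for $\mathsf p_n(M)$. Bob holds ports in the state $\rho$, and Alice holds their purifications. To send $i$, she feeds the $i$-th purification into $W^{\otimes n}$. Bob measures with $A=Y^n$ and $K=(\rho^{-1/2}\Lambda\rho^{-1/2})^{1/2}$. Projecting the unused pairs onto $\phi$ can only lower a probability. So each message is decoded correctly with probability at least $\frac14{\rm Tr}\,\Gamma W^{\otimes n}[\rho]=\mathsf p_n(M)/4$.

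**Channel simulation.** Let $U$ be a Stinespring operator of the map with Choi operator $G$. The parties share copies of $\phi=\sum_b\sqrt{\sigma_b}|b\rangle|b\rangle$, written in an eigenbasis of $\sigma$, and Alice holds the ports. For $\sigma_b>0$, define

$$K|a\rangle|b\rangle=(M\sigma_b)^{-1/2}(\langle b|\otimes1)U|a\rangle.$$

Then $K|a\rangle|\phi\rangle=M^{-1/2}U|a\rangle$. Moreover, $K^*K=(\sigma^{-1/2}G\sigma^{-1/2})^{\mathsf T}/M\le1$, and its port average is $U^*U/M\le1/M$.

Alice measures with $A=S^m$ and sends her outcome using the code above, which has its own entanglement. Bob outputs his half of the decoded pair. Tracing out the other pairs dominates projecting them onto $\phi$, in the completely positive order. So each of the $\lceil M\rceil$ outcomes contributes at least $\frac{\mathsf p_n(M)}4\cdot\frac G{4M}$ to $J_{T'}$.

If $W$ is CQ and $G$ is diagonal, we may dephase $\rho$ and $\Lambda$ on $X^n$, and also dephase $\sigma$ and the output. All effects are then diagonal on the ports. Every shared pair is accessed in one fixed basis and can be replaced by a shared random variable. ∎

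## Appendix B. The decomposition lemma

We prove Lemma 7. Constants $C$ depend only on the system and $K$. We may assume that $K$ and $N$ are integers with $N\ge K+2k$. Put $B=N^{2k+2}$.

**Step 1: bounded lattice frequencies.** Suppose all $\theta_j\ge1/N$. We construct a family $(V_x)$ in $\mathcal V$, indexed by points $x\in N^{-1}\mathbb Z^k$ with $|x|_\infty\le B$ and $\langle\theta,x\rangle\le\psi(\theta)+2/N$, such that

$$\sum_x\pi(V_x)=1,\qquad\Big\|\sum_xe^{-x_j+{\rm i}\langle t,x\rangle}V_x\Big\|_{(j)}\le e^{C/N}\quad\text{for all }t\in\mathbb R^k\text{ and }j.\tag{13}$$

Averaging over $t$ extracts a single coefficient. So any family that obeys (13) and the bound on $\langle\theta,x\rangle$ also obeys

$$\|\pi(V_x)\|_\infty\le Ce^{\min_jx_j},\qquad\min_jx_j\le K+2.\tag{14}$$

Start from (11) with $\psi'=\psi(\theta)+1/N$. Give the term $A_y$ the index $x=y+c_y(1,\dots,1)$ and the coefficient $e^{c_y}A_y$, where $c_y=\psi'-\langle\theta,y\rangle$. Then $\langle\theta,x\rangle=\psi'$ and $\sum_x\pi(V_x)=1$. Write $t=t'+c\theta$ with $\sum_lt'_l=0$. The second sum in (13) equals $e^{{\rm i}c\psi'}V(e_j-{\rm i}t')$, so its norm is at most $1$.

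Next, move $V_x$ to the lattice points $y$ with weights $\prod_l(1-N|y_l-x_l|)_+$. These weights sum to one, and $\langle\theta,\cdot\rangle$ rises by at most $1/N$. In the second sum of (13), the term $x$ is multiplied by $\prod_l\varphi_l(x_l)$, where

$$\varphi_l(s)=\sum_{y\in N^{-1}\mathbb Z}(1-N|y-s|)_+\,e^{c_l(y-s)},\qquad c_l={\rm i}t_l-\mathbf 1\{l=j\}.$$

On the circle of length $1/N$ with normalized measure, $\varphi_l$ is the self-convolution of the function $e^{-c_ls}$, $|s|\le1/(2N)$. By Parseval, its Fourier coefficients have absolute sum at most $e^{|{\rm Re}\,c_l|/N}$. Each Fourier mode only shifts $t$. So (13) now holds with bound $e^{1/N}$.

Finally, multiply the terms by $\prod_l(1-|x_l|/B)_+$. This is the Fourier transform of a probability measure, so the norm bound is preserved. The conditions $\theta_j\ge1/N$ and $\langle\theta,x\rangle\le K+2$ imply $\min_jx_j\le2(K+2)-|x|_\infty/N$. By (14), the first sum in (13) changes by at most

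$$\frac CB\sum_{x\in N^{-1}\mathbb Z^k}|x|_\infty e^{-|x|_\infty/N}\le\frac{CN^{2k+1}}B=\frac CN.$$

Fix a linear right inverse $\lambda$ of $\pi$. Adding $\lambda$ of the defect at the index $(-K,\dots,-K)$ restores (13).

**Step 2: staggered parameters.** Put $D=NB$ and $\vartheta(v)=(1-k/N)v+(1,\dots,1)/N$ for $v\in\Delta_k$. For each site $i\le d$, partition $\Delta_k$ into *cells* according to the value of

$$\big(\lfloor Dv_j+i/d\rfloor\big)_{j\le k}.$$

Write $c_i(v)$ for the cell containing $v$. In each cell $c$, choose a point $v_{i,c}$ and a family $(V_x^{i,c})$ from Step 1 at $\vartheta(v_{i,c})$.

Take the standard triangulation of $\Delta_k$ into $(2dD)^{k-1}$ simplices of $\ell_\infty$-diameter $1/(2dD)$. On one simplex, $Dv_j$ ranges over an interval that meets $d^{-1}\mathbb Z$ at most once. So $c_i$ is constant on the simplex for all but at most $k$ sites. We call these sites *exceptional*.

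A *configuration* $\xi$ selects one index $\xi(i,c)$ from each family. Give it the operator weight

$$\mu(\xi)=\bigotimes_i\prod_c\pi\big(V^{i,c}_{\xi(i,c)}\big),$$

with each product in a fixed order. By (13), summing over one variable deletes its factor. In particular, $\sum_\xi\mu(\xi)=1$.

**Step 3: a Sperner colouring.** Fix $\xi$. For a vertex $v$, put

$$X(v)=\sum_i\xi(i,c_i(v)),\qquad\widetilde X_j(v)=\min\big\{X_j(v),\ \min_lX_l(v)+d\log K\big\}.$$

Cells have diameter at most $1/D$, and $H$ is $KN$-Lipschitz. So for $c=c_i(v)$,

$$\langle\vartheta(v),\xi(i,c)\rangle\le\psi(\vartheta(v_{i,c}))+\frac2N+\frac{kB}D\le\frac{H(v)+C}d.$$

Summing over $i$ gives $\langle\vartheta(v),\widetilde X(v)\rangle\le H(v)+C$. The coordinates of $\widetilde X(v)$ differ by at most $N\log K$, while $v-\vartheta(v)$ has sum zero and size $O(1/N)$. Hence

$$\langle v,\widetilde X(v)\rangle\le H(v)+C.\tag{15}$$

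Let $u(v)$ be the Euclidean projection of $N^2v$ onto the closed convex set

$$\mathcal U=\{u\in\mathbb R^k:\langle\theta,u\rangle\le H(\theta)\text{ for all }\theta\in\Delta_k\}.$$

It maximizes $\langle v,u\rangle-|u|_2^2/(2N^2)$ over $\mathcal U$. Since $H$ is convex and Lipschitz, some $u\in\mathcal U$ has $\langle v,u\rangle=H(v)$ and $|u|_2\le CN$. Therefore $\langle v,u(v)\rangle\ge H(v)-C$. Also, $u(\cdot)$ is $N^2$-Lipschitz, so it varies by at most $1$ on a small simplex.

Together with (15), this gives a constant $C_0$ such that some $j$ with $v_j>0$ satisfies

$$\widetilde X_j(v)\le u_j(v)+C_0.\tag{16}$$

Colour $v$ by the least such $j$. This is a Sperner colouring. Let ${\rm ind}(\mathfrak s,\xi)$ be the orientation sign of the simplex $\mathfrak s$ if it carries all $k$ colours, and zero otherwise. The oriented form of Sperner's lemma states that $\sum_{\mathfrak s}{\rm ind}(\mathfrak s,\xi)=1$. Consequently,

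$$1=\sum_{\mathfrak s}\sum_\xi{\rm ind}(\mathfrak s,\xi)\,\mu(\xi).\tag{17}$$

**Step 4: grouping the terms.** Fix $\mathfrak s$, and let $I$ be its set of exceptional sites. The colours of its vertices depend only on:

- the sum $X^0=\sum_{i\notin I}\xi(i,c_i)$;
- the at most $k^2$ variables $\xi(i,c_i(v))$, with $i\in I$ and $v$ a vertex of $\mathfrak s$.

Each of these takes at most $(2N^2B+1)^k$ values. Fix their values and sum $\mu(\xi)$ over the compatible configurations. The result is $\pi(V)$, where

$$V=V^0\otimes\bigotimes_{i\in I}\lambda(a_i),\qquad V^0=\sum_{\sum_{i\notin I}x^i=X^0}\ \bigotimes_{i\notin I}V^{i,c_i}_{x^i},$$

and $a_i$ is the ordered product of the at most $k$ factors retained at site $i$.

The vector $e^{-X^0_j}V^0$ is a Fourier coefficient of a tensor product of at most $N$ of the sums in (13). Hence $\|V^0\|_{(j)}\le Ce^{X^0_j}$. By (14), $\|\lambda(a_i)\|_{(j)}\le Ce^{\xi(i,c_i(v))_j}$ for every vertex $v$ of $\mathfrak s$. So $\|V\|_{(j)}\le Ce^{X_j(v)}$ for all $j$ and all such $v$. The comparison between the norms improves this to $Ce^{\widetilde X_j(v)}$.

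Suppose ${\rm ind}\ne0$. For each $j$, apply (16) at the vertex of colour $j$. This gives $\|V\|_{(j)}\le Ce^{u_j(v_0)}$ for one fixed vertex $v_0$ and all $j$. Since $u(v_0)\in\mathcal U$,

$$\prod_j\|V\|_{(j)}^{\theta_j}\le Ce^{H(\theta)}\quad\text{for all }\theta\in\Delta_k.$$

Thus (17) writes $1$ as a sum of at most $CN^{\kappa_0}$ terms $\pi(\pm V)$, with $\kappa_0$ depending only on $k\le3$. Discard the zero terms and split each remaining one into $\lceil C\rceil$ equal parts. ∎

## Appendix C. Admissible functions

We prove Lemma 8. Each family below is a finite exponential sum by the spectral theorem. Scaling a family down preserves its norm bounds, so it suffices to make $\pi(V(\theta))$ a large enough multiple of $1$. In (a) and (b), we write $z$ for $z_2$.

**(a)** Let $\eta=\theta_2$ and $\beta=1/(1-\eta)$, and let $\rho$ be optimal for $\widetilde I_\beta(W)$. Put

$$A=\rho^{\frac{1-\eta}2}\otimes\sigma^{-\frac\eta2},\qquad\Theta=(AJ_WA)^\beta,\qquad f(\sigma)={\rm Tr}\,\Theta.$$

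Every state $\sigma>0$ has $f(\sigma)\ge e^{\beta w(\eta)}\ge1$. Choose one that minimizes $f(\sigma)-\varepsilon\eta\beta\log\det\sigma$.

Vary $\sigma^{-\eta}$ along $\sigma^{-\eta/2}e^{2sK}\sigma^{-\eta/2}$, with $K$ Hermitian. At $s=0$, the derivatives of $f$, ${\rm Tr}\,\sigma$ and $\log\det\sigma$ are $2\beta\,{\rm Tr}K\Theta_Y$, $-\frac2\eta{\rm Tr}K\sigma$ and $-\frac2\eta{\rm Tr}K$. The Lagrange condition is therefore

$$\Theta_Y+\varepsilon1=\nu\sigma,\qquad\nu=f+\varepsilon|Y|.$$

So $\widehat\Theta=\Theta/\nu$ has $\widehat\Theta_Y\le\sigma$. Write $A\sqrt{J_W}=\Theta^{(1-\eta)/2}U$ with $U$ unitary, and define

$$V(z)=B(z)\widehat\Theta^{1/2}U,\qquad B(z)=\big(\rho^{\frac{1-z}2}\otimes\sigma^{-\frac z2}\big)\widehat\Theta^{\frac z2}.$$

For each $\zeta\in(0,1)$ there is a positive definite state $\tau\ge(1-\zeta)U^*\widehat\Theta U$, and it gives $V\tau^{-1}V^*\le BB^*/(1-\zeta)$. On ${\rm Re}\,z=0$ we have $BB^*\le\rho\otimes1$. On ${\rm Re}\,z=1$ we have ${\rm Tr}_XBB^*\le1$. These are the norm bounds in (11). Finally,

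$$\pi(V(\eta))=\nu^{-\frac{1+\eta}2}f\ge\frac{f^{(1-\eta)/2}}{1+\varepsilon|Y|}\ge\frac{e^{w(\eta)/2}}{1+\varepsilon|Y|},$$

and $\varepsilon>0$ is arbitrary.

**(b)** Let $\delta=\theta_2$ and $a=1+\delta$. Put

$$A=\rho^{\frac a2}\otimes\sigma^{\frac\delta2},\qquad\Theta=(AJ_TA)^{1/a},\qquad f(\rho)={\rm Tr}\,\Theta.$$

By Proposition 1(1), we can fix $\sigma>0$ such that $f(\rho)^a\ge e^{-\delta\widetilde I_{1/a}(T)-\varepsilon}$ for all states $\rho$. The function $f$ is smooth on $\rho>0$, since it equals ${\rm Tr}(\sqrt{J_T}A^2\sqrt{J_T})^{1/a}$ and this operator has constant support. Choose a state $\rho>0$ that minimizes $f(\rho)-\varepsilon\log\det\rho$.

Vary $\rho^a$ along $\rho^{a/2}e^{2sK}\rho^{a/2}$. Up to the common factor $2/a$, the derivatives of $f$, ${\rm Tr}\,\rho$ and $\log\det\rho$ are ${\rm Tr}K\Theta_S$, ${\rm Tr}K\rho$ and ${\rm Tr}K$. Hence

$$\Theta_S=\nu\rho+\varepsilon1,\qquad\nu=f-\varepsilon|S|,$$

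and $\nu>0$ for small $\varepsilon$. Write $A\sqrt{J_T}=\Theta^{a/2}U$ with $U$ unitary, and define

$$V(z)=\big(\Theta_S^{-\frac{1-z}2}\otimes\sigma^{\frac z2}\big)\Theta^{\frac{1-z}2}U.$$

On ${\rm Re}\,z=0$ we have ${\rm Tr}_ZVV^*=1$. On ${\rm Re}\,z=1$ we have $VV^*\le1\otimes\sigma$. Using $\sqrt{J_T}=U^*\Theta^{a/2}A^{-1}$ and the fact that $\Theta_S$ commutes with $\rho$,

$$\pi(V(\delta))=\Theta_S^{a/2}\rho^{-a/2}\ge\nu^{a/2}1.$$

Multiply $V(z)$ on the left by the contraction $\nu^{a/2}\pi(V(\delta))^{-1}$ on $S$. This increases neither norm and makes $\pi(V(\delta))=\nu^{a/2}1$. Letting $\varepsilon\to0$ proves the claim.

**(c)** Let $1/p=\theta_1+\theta_3$. Choose $\sigma>0$ so that $\Xi_s=T_s^{\theta_1/2}\sigma^{\theta_3/2}$ has $\|\Xi_s\|_{2p}^2\ge e^{-\Psi(\theta)-\varepsilon}$ for all $s$. Write $\Xi_s=U_s|\Xi_s|$ with $U_s$ unitary, and let $\tau_s=|\Xi_s|^{2p}/{\rm Tr}|\Xi_s|^{2p}$. Define

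$$V_s(z)=T_s^{z_1/2}\,U_s\,\tau_s^{(1+z_2)/2}\,\sigma^{z_3/2}.$$

The three norm bounds follow from $\|\tau_s^{1/2}\|_2=\|\tau_s\|_1=1$. Since $\frac{1+\theta_2}2+\frac1{2p}=1$, we have ${\rm Tr}V_s(\theta)=\|\Xi_s\|_{2p}$. Scaling each $V_s$ down to the smallest of these values completes the proof. ∎

## Appendix D. Necessity of the logarithmic term

We prove Proposition 6. Let $\gamma=1/(1+\delta)$ and $b_\gamma=1/(1+19^\gamma)$. The derivative in $\delta$ of $\delta(2I_\gamma(T)-\log2)$ is $\log2-2h_2(b_\gamma)$, where $h_2$ is the binary entropy. It is positive at $\delta=0$ and negative at $\delta=1$. So $E_{\rm Pur}$ is attained at some $\delta\in(0,1)$, which we fix.

The noiseless bit is dominated by twice a constant channel. Hence every AD protocol has $T'(\mathbf z|\mathbf s)\le2^nQ(\mathbf z)$ for some distribution $Q$, once its output is measured. On a uniform input, the probability of Hamming distance $k$ between input and output is at most $\min(1,u_k)$, where $u_k=2^{-n}\binom{2n}k$. Let $p_k$ be the corresponding probability under $T^{\otimes2n}$. By Cauchy–Schwarz, the worst-case fidelity satisfies

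$$\sqrt F\le\sum_k\sqrt{p_k\min(1,u_k)}.$$

Direct calculation gives $p_ku_k^\delta=e^{-E_{\rm Pur}}t_k^{1+\delta}$, where $(t_k)$ is the binomial distribution with parameters $2n$ and $b_\gamma$. Since $t_k=O(n^{-1/2})$,

$$\sqrt F\le O\big(n^{-(1+\delta)/4}\big)\,e^{-E_{\rm Pur}/2}\sum_k\min\big(u_k^{-\delta/2},u_k^{(1-\delta)/2}\big).$$

The last sum is bounded. For $k\le n/2$ we have $u_k/u_{k-1}\ge3$, so these terms are dominated by two geometric series. The range $k\ge3n/2$ is symmetric. In between, $u_k$ is exponentially large because $2h_2(1/4)>\log2$. Thus $F=O(n^{-(1+\delta)/2}e^{-E_{\rm Pur}})$, which proves the proposition. ∎
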